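\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cn}[1]{\|#1\|_{\circ}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\amb}{amb}
\DeclareMathOperator{\dist}{dist}
\newcommand{\xhdr}[1]{\vspace{6pt}\noindent{\bf #1.}}

\title{Refinement as Local Decoding:\\ The Limits of Label-Free Predictor Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
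\maketitle

\begin{abstract}
A refinement service makes one calibrated predictor, the client, more informative by using other calibrated predictors, the helpers, and no labels. \citet{TZa} showed how to compute maximal refinements. We ask when a refinement of non-negligible value exists, and show that for deterministic inputs the answer is governed by locally decodable codes.

Our main result is an impossibility theorem. Suppose that there are boundedly many helpers, that they have about as many signals as the client, and that each client signal is spread over many signals of every helper. Then every perfectly calibrated refinement has vanishing value. If the Bayes probabilities are bounded away from $0$ and $1$, any larger gain must be paid for with proportional calibration error. The theorem holds on every feature space and assumes nothing about the dependence among the helpers.

Much larger helpers can escape this barrier. When each helper is independent of a client with $m$ equally likely signals, exact refinement is equivalent to private information retrieval with additive real answers, and even approximate refinement yields a binary locally decodable code. To obtain a constant gain for large $m$, one helper never suffices, two need $2^{\Theta(m)}$ signals, and four succeed with $2^{m^{o(1)}}$ signals.
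\end{abstract}

\section{Introduction}

Combining calibrated predictions usually destroys calibration \citep{RG}, and the usual repair is to recalibrate on labeled data. \citet{TZa} observed that labels are sometimes unnecessary. Each calibrated prediction is a linear measurement of the unknown Bayes probabilities, so any signal in the linear span of the input signals can be calibrated exactly. They gave algorithms that split a predictor's signals as far as this span allows, and proposed offering such refinement as a service.

These algorithms find whatever is there to be found. They do not tell us how much that is. If every combination of signals of several nonconstant predictors occurs, it is easy to see that none of them can be refined. But predictors computed from the same features can be highly dependent, so that most combinations never occur. One might then expect a handful of predictors to triangulate a good deal of new information.

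\xhdr{Example: refining an advertiser's segments}
An advertiser divides users into $m$ equally likely segments and knows the click-through rate of each. A user in segment $a$ also has a profile $w\in\{-1,1\}^m$, uniform and independent of $a$. One platform's signal is $w$. A second platform's signal is $w'$, which is $w$ with coordinate $a$ flipped. Both platforms publish the click-through rate of each of their signals.

Neither platform's signal says anything about the segment. Yet for each $i$, the difference $w_i-w'_i$ equals $2w_i$ on segment $i$ and vanishes elsewhere. The advertiser can therefore split every segment $i$ according to $w_i$ and compute the exact click-through rates of both halves.

The platforms here need $2^m$ signals, and they are coordinated like the two queries of the Hadamard code. This paper asks whether such structure is an accident of the example.

\begin{quote}
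When can other predictors, none of which resembles ours, substantially refine our predictor? Does the answer change if we accept a small calibration error?
\end{quote}

\subsection{Setting up the Stage}

\xhdr{Client and helpers}
We call the predictor to be refined the \emph{client}, and the other $k$ predictors the \emph{helpers}. All inputs are deterministic and perfectly calibrated. The client has $m$ signals, and each helper has at most $M$. A \emph{refinement} is any predictor, possibly randomized, whose signal determines the client's signal. The service knows the inputs and the feature distribution, and its computation is unrestricted.

\xhdr{Gain and error}
The \emph{gain} of a refinement is the expected absolute change in the conditional probability of the label. The \emph{error} is its signal-level calibration error, in the worst case over Bayes probabilities consistent with the inputs. The constructible refinements of \citet{TZa} have error zero. At the other extreme, one can split the signals arbitrarily and keep announcing the client's predictions. This uses no helpers, and under every ground truth its calibration error equals its gain. The helpers are useful if they allow a gain much larger than the error.

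\subsection{Results and Techniques}

\xhdr{Helpers of comparable size}
Our main result says that such helpers are of almost no use, unless some of their signals already capture a large share of a client signal.

\begin{theorem}[informal]
Fix $k$. Suppose that the client's signals are equally likely, that $M=O(m)$, and that every helper signal has probability at most $\rho$ given any client signal. If the Bayes probabilities lie in $[\tau,1-\tau]$, then every refinement satisfies
\[
\gain\le \frac{\err}{\tau}+O\Bigl(\rho^{1/(k+1)}\sqrt{\log(2/\rho)}\Bigr).
\]
For constructible refinements, the first term and the assumption involving $\tau$ can be dropped.
\end{theorem}

The condition on the predictors involves only the $k$ two-way tables between the client and each helper. The helpers may be designed jointly, with full knowledge of the client. The formal version, Theorem~\ref{thm:main}, allows arbitrary signal probabilities and arbitrary $M$.

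\xhdr{Independent helpers of any size}
Suppose next that each helper, taken alone, is independent of the client, as in the example.

\begin{theorem}[informal]
In this setting, exact refinement with constant gain is equivalent to $k$-server private information retrieval in which the servers' answers are real numbers that the user adds. Approximate refinement with constant gain and sufficiently small constant error yields a $k$-query locally decodable code that maps $\Omega(m)$ bits to $O(M)$ bits. The number of signals needed per helper is as follows.
\begin{center}
\upshape
\begin{tabular}{ccc}
\toprule
Helpers & Necessary, even with small error & Sufficient, with zero error\\
\midrule
$1$ & impossible for large $m$ & --\\
$2$ & $2^{\Omega(m)}$ & $2^m$\\
$3$ & $\widetilde\Omega(m^3)$ & $2^{O(\sqrt m)}$\\
$k\ge4$ & $\widetilde\Omega(m^{k/(k-2)})$ & $\exp\exp O(\sqrt{\log m\log\log m})$\\
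\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The answer is sharp for one and two helpers. For three or more we leave a gap, of the same kind as the gap for binary locally decodable codes.

\xhdr{Techniques}
A refinement must be calibrated in all client cells at once. Each way of assigning signs to the $m$ cells therefore gives a function that must be close to the span of the input signals. Think of the signs as a message, and of the helpers' coefficients in the approximation as its codeword. To decode bit $a$, sample a feature from cell $a$ and read the $k$ coefficients of its helper signals.

There are two obstacles. The coefficients are unbounded, since the linear system may be arbitrarily ill-conditioned. Also, the client contributes one coefficient per cell, which could store the message bit outright. We remove the first obstacle by measuring the approximation error on a circle. A Fourier expansion then turns unbounded sums into products of unit complex numbers. We remove the second by minimizing over the client's coefficient and applying a contraction inequality. The outcome is Theorem~\ref{thm:width}, which bounds the usefulness of any collection of helpers by a single quantity, their \emph{decoding width}. We then bound this width by a spectral argument.

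\xhdr{Implication for refinement as a service}
A client with many signals cannot expect calibrated refinements from a few other predictors of similar resolution, unless their cells overlap heavily with its own. Since the obstruction is informational, no better algorithm can remove it. Our theorem does leave room for label-free methods that improve an average loss without promising calibration inside the client's cells.

\subsection{Further Related Work}

The closest work is \citet{TZa}, whose model we use. They characterize constructible signals by the linear span, solve the case of two deterministic predictors through cut vertices of an overlap graph, and determine the complexity of maximal refinement. \citet{TZb} study the weaker Blackwell order, under which the output need not retain the client's signal. \citet{GLM} and \citet{KSWW} use calibrated forecasts to improve decisions or losses without labels. \citet{ABS} prove limits on aggregation when the information structure is unknown, whereas our service knows the joint law of all signals.

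The duality between fixed marginals and sums of one-variable functions goes back to \citet{Dou} and \citet{Lin}. \citet{HST} relate independent signals to tomography. To our knowledge, calibrated refinement has not previously been connected to local decoding.

Private information retrieval is due to \citet{CGKS}, and locally decodable codes were formalized by \citet{KT}. The exponential bound for two queries is due to \citet{GKST} and \citet{DS} for linear codes, and to \citet{KW} for general binary codes. The latter work also gives polynomial bounds for more queries, improved for odd query counts by \citet{AGKM}, \citet{JM} and \citet{BHKL}. Passing to a character is a standard way to shrink a finite alphabet, and our circle argument is an analogue for unbounded real answers. The link between codes and widths of multilinear forms comes from \citet{BDG} and \citet{BG}. Our width estimate adapts the Kikuchi matrices of \citet{WEM}, with row pruning as in \citet{AGKM} and \citet{JM}, to weighted cells. Our constructions are the matching vector codes of \citet{Yek} and \citet{Efr}, read over the complex numbers. We have not tried to transfer recent finite-field improvements such as \citet{GR}.

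\section{Preliminary}

Let $X$ be a random feature in an arbitrary probability space $\mathcal X$. Let $Y\in\{0,1\}$ be the label, and let $q(x)=\Prob[Y=1\mid X=x]$. We identify functions on $\mathcal X$ with random variables.

The client is a map $f_0:\mathcal X\to[m]$, and the helpers are maps $f_1,\dots,f_k:\mathcal X\to[M]$. The service observes the calibrated predictions $\E[q\mid f_j]$ for $0\le j\le k$. We write $\lambda_a=\Prob[f_0=a]>0$, write $\one_a$ for the indicator of the cell $\{f_0=a\}$, and write $\E_a$ for expectation conditional on that cell.

\xhdr{Observable information}
Define
\[
L_0=\{\alpha_0(f_0)\},\qquad H=\Bigl\{\sum_{j=1}^k\alpha_j(f_j)\Bigr\},\qquad L=L_0+H,
\]
where the $\alpha_j$ range over real functions of a signal. The space $L$ is the row space of \citet{TZa}. The consistent Bayes probabilities form the set
\[
Q=\{q':\mathcal X\to[0,1]\ :\ \E[\ell q']=\E[\ell q]\text{ for all }\ell\in L\}.
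\]
The instance has \emph{margin} $\tau>0$ if some member of $Q$ takes values in $[\tau,1-\tau]$.

\begin{definition}[Refinement, gain and error]
A refinement $g$ consists of finitely many signal vectors $v_s:\mathcal X\to[0,1]$ and predictions $p_s\in[0,1]$, such that $\sum_s v_s=1$ and each $v_s$ vanishes outside one client cell. It is \emph{constructible} if every $v_s$ lies in $L$ and $\E[v_s(q-p_s)]=0$. With $\bar q=\E[q\mid f_0]$, let
\[
\gain(g)=\sum_s\bigl|\E[v_s(q-\bar q)]\bigr|,\qquad
\err(g)=\sup_{q'\in Q}\sum_s\bigl|\E[v_s(q'-p_s)]\bigr|.
\]
\end{definition}

Here $v_s(x)$ is the probability of emitting signal $s$ at $x$. A decision maker with payoffs in $[0,1]$ has an optimal value that is $1$-Lipschitz in her posterior. So she benefits from $g$ by at most $\gain(g)$, even if her payoffs depend on the client's signal.

\xhdr{Additional notations and tools}
For a subspace $V$, let $\dist(u,V)=\inf_{\ell\in V}\E|u-\ell|$. Logarithms are natural. The symbols $\sigma_a$ and $\sigma_{a,i}$ denote independent uniform signs, and $\E_\sigma$ averages over them. We use two known inequalities.

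\begin{fact}[\citealp{Mau}, Theorem 3]\label{fact:contraction}
Let $\mathcal S$ be countable. Suppose $\psi_a:\mathcal S\to\R$ and $\phi_a:\mathcal S\to\ell_2$ satisfy $\psi_a(s)-\psi_a(s')\le\|\phi_a(s)-\phi_a(s')\|_2$ for all $a\in[m]$ and $s,s'\in\mathcal S$. Then
\[
\E_\sigma\sup_s\sum_a\sigma_a\psi_a(s)\le\sqrt2\;\E_\sigma\sup_s\sum_{a,i}\sigma_{a,i}\,\phi_a(s)_i .
\]
\end{fact}

\begin{fact}[\citealp{Tro}, Theorem 4.1.1]\label{fact:matrix}
For complex $d_1\times d_2$ matrices $A_1,\dots,A_m$, in spectral norm,
\[
\E_\sigma\Bigl\|\sum_a\sigma_aA_a\Bigr\|\le\Bigl(2\log(d_1+d_2)\sum_a\|A_a\|^2\Bigr)^{1/2}.
\]
\end{fact}

\section{Ambiguity and Decoding Width}

In this section we express gain and error through distances to $L_0$ and $L$, and then bound how far apart these two distances can be.

\subsection{Representing Gain and Error via Distances}

\begin{definition}[Ambiguity]
For a refinement $g$ and a subspace $V$, let
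\[
\amb_V(g)=\max_{\varepsilon_s\in\{-1,1\}}\dist\Bigl(\sum_s\varepsilon_sv_s,\;V\Bigr).
\]
\end{definition}

Thus $\amb_{L_0}(g)$ measures how much of $g$ is left undetermined without the helpers, and $\amb_L(g)$ measures how much is left with them. Constructible refinements have $\amb_L(g)=0$.

\begin{lemma}\label{lem:amb}
Every refinement satisfies $\gain(g)\le\amb_{L_0}(g)$. If the instance has margin $\tau$, then also $\amb_L(g)\le\err(g)/\tau$.
\end{lemma}

\begin{proof}
Choose signs so that $u=\sum_s\varepsilon_sv_s$ satisfies $\gain(g)=\E[u(q-\bar q)]$. The function $q-\bar q$ is orthogonal to $L_0$ and bounded by $1$. Hence $\gain(g)\le\dist(u,L_0)$.

Now let $u$ attain $\amb_L(g)$. By $L^1$--$L^\infty$ duality, there is a function $z$ orthogonal to $L$ with $|z|\le1$ and $\E[uz]=\dist(u,L)$. If $q^\circ\in Q$ witnesses the margin, both $q^\circ+\tau z$ and $q^\circ-\tau z$ lie in $Q$. The triangle inequality gives $2\err(g)\ge\sum_s|\E[2\tau v_sz]|\ge2\tau\,\E[uz]$.
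\end{proof}

\subsection{Bounding the Contribution of the Helpers}

\begin{definition}[Decoding width]
The decoding width of the instance is
\[
W=\sup_{c}\ \E_\sigma\max_{\chi_1,\dots,\chi_k}\ \Bigl|\sum_{a}\sigma_a\lambda_a\,\E_a\Bigl[c\prod_{j=1}^k\chi_j(f_j)\Bigr]\Bigr|,
\]
where $c:\mathcal X\to\mathbb C$ satisfies $|c|\le1$, and each $\chi_j$ maps $[M]$ to the complex unit circle.
\end{definition}

The function $c$ is a decoding rule, fixed before the message $\sigma$ is drawn. The tables $\chi_j$ form the codeword. Replacing $c$ by its conditional expectation given the input signals changes nothing. So the supremum is attained, and $W$ depends only on the joint law of those signals.

\begin{theorem}\label{thm:width}
For every instance and every refinement $g$,
\[
\amb_L(g)\ge\amb_{L_0}(g)-20W.
\]
In particular, $\gain(g)\le\amb_L(g)+20W$.
\end{theorem}

The constant does not depend on $k$, $m$ or $M$. The proof works on a circle of circumference $8$. Let $\cn{t}$ be the distance from $t\in\R$ to $8\Z$. This function is even, subadditive and at most $|t|$. Fix $u:\mathcal X\to[-1,1]$, and for $\ell\in H$ define
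\[
d_a(\ell)=\min_{h\in\R}\E_a\cn{u-\ell-h}.
\]
Lemma~\ref{lem:fold} shows that whatever $\ell$ saves in approximating $u$ on a cell, it loses in approximating $-u$. Lemma~\ref{lem:fourier} limits the number of cells in which the helpers can favor the correct sign.

\begin{lemma}\label{lem:fold}
For all $a$ and $\ell$, we have $\frac12\bigl(d_a(\ell)+d_a(-\ell)\bigr)\ge\min_h\E_a|u-h|$.
\end{lemma}

\begin{proof}
Let $\Pi(t)=\cn{t+2}-2$. Then $|\Pi(t)-\Pi(t')|\le\cn{t-t'}$, and $\Pi(t)=t$ on $[-2,2]$. Since $|2u|\le2$, for all $h,h'\in\R$ we have
\[
\cn{u-\ell-h}+\cn{u+\ell-h'}\ \ge\ \cn{2u-(h+h')}\ \ge\ |2u-\Pi(h+h')|.
\]
Apply $\E_a$, minimize over $h$ and $h'$, and divide by $2$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $R=\E_\sigma\sup_{\ell\in H}\sum_a\sigma_a\lambda_ad_a(\ell)$. Then $R\le20W$.
\end{lemma}

\begin{proof}
Throughout, $n$ ranges over odd positive integers. The triangle wave has the absolutely convergent expansion
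\[
\cn{t}=2-\frac{16}{\pi^2}\sum_n\frac{\cos(\pi nt/4)}{n^2}.
\]
Set $Z_{a,n}(\ell)=\E_a[e^{i\pi n(u-\ell)/4}]$. Then
\[
\E_a\cn{u-\ell-h}=2-\frac{16}{\pi^2}\sum_nn^{-2}\operatorname{Re}\bigl(e^{-i\pi nh/4}Z_{a,n}(\ell)\bigr).
\]
Let $B=\sum_nn^{-4/3}\le1+\frac12\int_1^\infty x^{-4/3}\,dx=\frac52$. Compare $\ell$ and $\ell'$ uniformly in $h$, and then apply Cauchy--Schwarz:
\begin{align*}
|d_a(\ell)-d_a(\ell')|
&\le\frac{16}{\pi^2}\sum_nn^{-2}|Z_{a,n}(\ell)-Z_{a,n}(\ell')|\\
&\le\frac{16\sqrt B}{\pi^2}\Bigl(\sum_nn^{-8/3}|Z_{a,n}(\ell)-Z_{a,n}(\ell')|^2\Bigr)^{1/2}.
\end{align*}
By continuity, we may restrict $\ell$ to a countable dense subset of $H$. Apply Fact~\ref{fact:contraction} with $\psi_a=\lambda_ad_a$. As coordinates of $\phi_a$, take the real and imaginary parts of $16\pi^{-2}\sqrt B\,\lambda_an^{-4/3}Z_{a,n}$. Bounding the supremum of a sum by the sum of the suprema gives
\[
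R\le\sqrt2\cdot\frac{16\sqrt B}{\pi^2}\sum_n2n^{-4/3}\;\E_\sigma\sup_{\ell\in H}\Bigl|\sum_a\sigma_a\lambda_aZ_{a,n}(\ell)\Bigr|.
\]
If $\ell=\sum_j\alpha_j(f_j)$, then $Z_{a,n}(\ell)=\E_a[c\prod_j\chi_j(f_j)]$ with $c=e^{i\pi nu/4}$ and $\chi_j=e^{-i\pi n\alpha_j/4}$. The function $c$ depends on neither $\sigma$ nor $\ell$. Each expectation in the last display is therefore at most $W$, and $R\le32\sqrt2\,\pi^{-2}B^{3/2}W\le20W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $u=\sum_s\varepsilon_sv_s$ attain $\amb_{L_0}(g)$, and put $u^\sigma=\sum_a\sigma_a\one_au$. Each $v_s$ is supported in one client cell, so $u^\sigma$ is again a signed sum of the $v_s$. Hence, for every $\sigma$,
\[
\amb_L(g)\ge\dist(u^\sigma,L)=\inf_{\ell\in H}\sum_a\lambda_a\min_h\E_a|\sigma_au-\ell-h|\ge\inf_{\ell\in H}\sum_a\lambda_ad_a(\sigma_a\ell).
\]
Write
\[
d_a(\sigma_a\ell)=\tfrac12\bigl(d_a(\ell)+d_a(-\ell)\bigr)+\tfrac12\sigma_a\bigl(d_a(\ell)-d_a(-\ell)\bigr).
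\]
Lemma~\ref{lem:fold} then gives
\[
\amb_L(g)\ge\dist(u,L_0)-\frac12\sup_{\ell\in H}\sum_a(-\sigma_a)\lambda_ad_a(\ell)-\frac12\sup_{\ell\in H}\sum_a\sigma_a\lambda_ad_a(-\ell).
\]
Both suprema have expectation $R$. Averaging over $\sigma$ and applying Lemma~\ref{lem:fourier} proves the first claim. The second follows from Lemma~\ref{lem:amb}.
\end{proof}

\section{Impossibility for Predictors of Comparable Size}\label{sec:main}

In this section we bound the decoding width using only pairwise statistics. Call a feature $x$ \emph{$\rho$-light} if
\[
\Prob[f_j=f_j(x)\mid f_0=f_0(x)]\le\rho\qquad\text{for every }j\in[k].
\]
Let $\beta(\rho)$ be the probability that $X$ is not $\rho$-light. Also define
\[
\kappa=\sum_a\lambda_a^2,\qquad \theta_j=\sum_{a,b}\frac{\Prob[f_0=a,\,f_j=b]^2}{\Prob[f_j=b]},
\]
omitting signals of probability zero. For equally likely client signals, $\kappa=1/m$. The number $\theta_j$ is the probability that two users drawn from the same random cell of helper $j$ share a client signal.

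\begin{theorem}\label{thm:main}
Let $\rho\in[1/M,1]$, $r=\lceil k/2\rceil$ and $\delta=\rho^{1/r}$. Then
\begin{equation}\label{eq:main}
W\le\beta(\rho)+80k\sqrt{\kappa M\delta\log(2e/\delta)}.
\end{equation}
If $k=1$, then also $W\le\sqrt{\theta_1}$. Every constructible refinement has gain at most $20W$. If the instance has margin $\tau$, every refinement satisfies $\gain(g)\le\err(g)/\tau+20W$.
\end{theorem}

The following consequence covers the standard way of building calibrated predictors. Its proof is in Appendix~\ref{apx:bins}.

\begin{corollary}[Binned scores]\label{cor:bins}
Let $h_0,\dots,h_k$ be real-valued scores. Suppose that $h_0$ is atomless and that, for each $j\ge1$, the conditional law of $h_j$ given $h_0$ is almost surely atomless. Let $f_j$ be the quantile binning of $h_j$ into $m$ bins. Then $W\to0$ as $m\to\infty$.
\end{corollary}

For example, the scores may be linear functions of a standard Gaussian point in the plane, in distinct directions. Any two of them then determine all the others, and still every constructible refinement has vanishing gain.

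To prove \eqref{eq:main}, we represent each cell's $k$-linear form by a matrix of constant norm. Rows and columns are indexed by histograms of helper signals. We hide half of a feature's signals in the row and the other half in the column. The histograms are just large enough that a light feature does not stand out.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statements about gain follow from Theorem~\ref{thm:width} and Lemma~\ref{lem:amb}. If $k=1$, two applications of Cauchy--Schwarz show that, for every $c$ with $|c|\le1$,
\begin{equation}\label{eq:one}
\E_\sigma\sum_b\Bigl|\sum_a\sigma_a\E[c\,\one_a\one_{\{f_1=b\}}]\Bigr|
\le\sum_b\Bigl(\sum_a\Prob[f_0=a,f_1=b]^2\Bigr)^{1/2}\le\sqrt{\theta_1}.
\end{equation}
So $W\le\sqrt{\theta_1}$. It remains to prove \eqref{eq:main}. Fix $c$ with $|c|\le1$.

\xhdr{Random histograms}
Let $t=\lceil rM\delta\rceil$, $J=\{1,\dots,r\}$ and $J'=[k]\setminus J$. For each $j\in[k]$, let $N_j\in\Z^M$ be the histogram of $t-1$ uniform draws from $[M]$. All draws are independent of one another and of $X$. With $e_b$ denoting a unit vector, define $S=(S_j)_{j\in[k]}$ and $T=(T_j)_{j\in[k]}$ by
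\[
(S_j,T_j)=
\begin{cases}
(N_j+e_{f_j(X)},\ N_j)&\text{if }j\in J,\\
(N_j,\ N_j+e_{f_j(X)})&\text{if }j\in J'.
\end{cases}
\]
Let $\nu$ and $\nu'$ be the laws that $S$ and $T$ would have if the $f_j(X)$ were replaced by further independent uniform draws.

By the multinomial formula, the law of $N_j+e_b$ has density $s\mapsto Ms(b)/t$ with respect to the histogram of $t$ uniform draws. Given $f_0=a$, the law of $S$ therefore has density
\[
\varphi_a(s)=\E_a\prod_{j\in J}\frac{M\,s_j(f_j)}{t}
\]
with respect to $\nu$. Define the density $\varphi'_a$ of $T$ with respect to $\nu'$ in the same way, using $J'$.

\xhdr{Pruning}
Fix a $\rho$-light feature $x$ in cell $a$. The $N_j$ are independent and $\E N_j(b)=(t-1)/M$, so
\[
\E[\varphi_a(S)\mid X=x]=\E_a\prod_{j\in J}\frac{t-1+M\one_{\{f_j=f_j(x)\}}}{t}
\le\E_a\prod_{j\in J}\Bigl(1+\frac Mt\one_{\{f_j=f_j(x)\}}\Bigr).
\]
The product has at most $r$ factors. By H\"older's inequality, lightness and $M/t\le1/(r\delta)$, its expectation is at most
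\[
1+\rho\Bigl(1+\frac1{r\delta}\Bigr)^r=1+\Bigl(\delta+\frac1r\Bigr)^r\le1+e<4.
\]
The same bound holds for $\E[\varphi'_a(T)\mid X=x]$, since $|J'|\le r$.

Let $\mathcal G$ be the event that $X$ is $\rho$-light, $\varphi_{f_0(X)}(S)\le16$ and $\varphi'_{f_0(X)}(T)\le16$. Let $\mu(x)=\Prob[\mathcal G\mid X=x]$. By Markov's inequality, $\mu(x)\ge1/2$ for every $\rho$-light $x$.

\xhdr{The matrices}
For $F\in L^2(\nu)$ and $F'\in L^2(\nu')$, define the bilinear form
\[
B_a(F,F')=\E_a\Bigl[\frac{\one_{\mathcal G}}{\mu(X)}\,c(X)F(S)F'(T)\Bigr],
\]
where the integrand is zero outside $\mathcal G$. On $\mathcal G$ the density $\varphi_a(S)$ is at most $16$, so $\E_a[\one_{\mathcal G}|F(S)|^2]\le16\|F\|^2$. The same holds for $F'$. By Cauchy--Schwarz, $B_a$ has norm at most $2\cdot4\cdot4=32$.

Given tables $\chi_1,\dots,\chi_k$, consider the function of histograms
\[
\Phi(s)=\prod_{j\in J}\prod_b\chi_j(b)^{s_j(b)}\prod_{j\in J'}\prod_b\chi_j(b)^{-s_j(b)}.
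\]
It has modulus one, and hence norm one in both spaces. The contributions of the $N_j$ cancel, so $\Phi(S)\overline{\Phi(T)}=\prod_j\chi_j(f_j(X))$. Therefore
\[
B_a(\Phi,\overline\Phi)=\E_a\Bigl[\one_{\{X\text{ is }\rho\text{-light}\}}\,c\prod_j\chi_j(f_j)\Bigr].
\]
The forms $B_a$ do not depend on the tables. Features that are not light contribute at most $\beta(\rho)$ to the width. Thus
\begin{equation}\label{eq:spectral}
\E_\sigma\max_\chi\Bigl|\sum_a\sigma_a\lambda_a\E_a\Bigl[c\prod_j\chi_j(f_j)\Bigr]\Bigr|
\le\beta(\rho)+\E_\sigma\Bigl\|\sum_a\sigma_a\lambda_aB_a\Bigr\|.
\end{equation}

\xhdr{Counting dimensions}
The dimensions $d_1$ and $d_2$ of the two spaces are at most
\[
\binom{M+t-1}{t}^k\le\bigl(e(1+M/t)\bigr)^{tk}\le(2e/\delta)^{tk}.
\]
Since $M\delta\ge M\rho\ge1$, we have $t\le2kM\delta$. Hence $\log(d_1+d_2)\le3k^2M\delta\log(2e/\delta)$. By Fact~\ref{fact:matrix}, the last term of \eqref{eq:spectral} is at most $32\sqrt6\,k\sqrt{\kappa M\delta\log(2e/\delta)}$. As $32\sqrt6<80$, this proves \eqref{eq:main}.
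\end{proof}

\section{Lower Bounds and Constructions for Independent Helpers}

In this section the client's $m\ge2$ signals are equally likely. We say that the helpers have \emph{dependence at most $D$} if
\[
\Prob[f_j=b\mid f_0=a]\le D\,\Prob[f_j=b]\qquad\text{for all }j\in[k]\text{ and all }a,b.
\]
The case $D=1$ means that each helper is independent of the client. The helpers may depend on one another arbitrarily.

\subsection{From Refinements to Codes}

A map $C:\{-1,1\}^l\to\{-1,1\}^N$ is a \emph{$(k,\zeta,\eta)$-locally decodable code} if each message bit can be recovered with probability at least $1/2+\eta$ by reading $k$ coordinates of any word within Hamming distance $\zeta N$ of the codeword.

\begin{theorem}\label{thm:lower}
Fix $k$, $D$ and $\gamma>0$, and let the helpers have dependence at most $D$. Suppose that some constructible refinement has gain at least $\gamma$, or that the instance has margin $\tau$ and some refinement has $\gain(g)\ge\err(g)/\tau+\gamma$. Then the following hold, with constants depending only on $k$, $D$ and $\gamma$.
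\begin{enumerate}
\item[(i)] For large $m$, there is a $(k,\Omega(1),\Omega(1))$-locally decodable code with message length $\Omega(m)$ and block length $2kM$.
\item[(ii)] If $k=1$, then $m\le400D/\gamma^2$. If $k\ge2$, then $m=O\bigl(M^{1-2/k}\log(2M)\bigr)$.
\end{enumerate}
\end{theorem}

We use two results from coding theory.

\begin{fact}[\citealp{BDG}, Lemma 1.11]\label{fact:smooth}
Suppose that $C:\{-1,1\}^m\to\{-1,1\}^N$ has, for each index, a nonadaptive $k$-query decoder that reads each coordinate with probability at most $K/N$. Suppose that on uncorrupted codewords the decoders succeed with probability at least $1/2+\eta$, on average over a uniform message and a uniform index. Then there is a $(k,\Omega(\eta/K),\Omega(\eta))$-locally decodable code with block length $N$ and message length $\Omega(\eta^2m/\log(1/\eta))$.
\end{fact}

\begin{fact}[\citealp{JM}, Theorem 1]\label{fact:odd}
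For fixed odd $k\ge3$ and fixed $\zeta,\eta>0$, every $(k,\zeta,\eta)$-locally decodable code satisfies $l=O(N^{1-2/k}\log N)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Either hypothesis gives $W\ge\gamma/20$, by Theorem~\ref{thm:main}. If $k=1$, then $W^2\le\theta_1\le D/m$, which proves that case of (ii).

Next we even out the helpers. Using independent randomness appended to the feature, split each signal $b$ of helper $j$ into $\lceil M\,\Prob[f_j=b]\rceil$ equally likely pieces. This cannot decrease $W$, because the tables may ignore the split. Each helper now has at most $2M$ signals, and each of them has probability at most $D/M$ given any client signal.

To prove (i), take $c$ attaining $W$. By absorbing a phase into $\chi_1$, we may replace the modulus in the definition of $W$ by the real part. Expanding each $\chi_j$ into real and imaginary parts produces $2^k$ terms. So there is a real function $c'$ with $|c'|\le1$ and
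\[
\E_\sigma\max_{\psi_1,\dots,\psi_k}\frac1m\sum_a\sigma_a\E_a\Bigl[c'\prod_j\psi_j(f_j)\Bigr]\ge2^{-k}W,
\]
where $\psi_j:[2M]\to[-1,1]$. By multilinearity, the maximum is attained by sign-valued tables. Let $C(\sigma)\in\{-1,1\}^{2kM}$ list these tables.

To decode bit $a$, sample $X$ given $f_0=a$, read the $k$ bits $\psi_j(f_j(X))$, and output a random sign with mean $c'(X)\prod_j\psi_j(f_j(X))$. The average success probability is at least $1/2+2^{-k-1}W$. Each coordinate is read with probability at most $D/M$. Fact~\ref{fact:smooth}, with $K=2kD$, gives (i).

For odd $k\ge3$, part (ii) follows from (i) and Fact~\ref{fact:odd}. For even $k$, apply \eqref{eq:main} to the split instance with $\rho=\min\{1,D/M\}$. Then $\beta(\rho)=0$, and so
\[
\gamma/20\le80k\sqrt{2D^{2/k}M^{1-2/k}\log(2eM)/m}.\qedhere
\]
\end{proof}

\subsection{From Retrieval Schemes to Refinements}

For exact refinement, the connection runs in both directions.

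\begin{definition}[Additive retrieval scheme]
An additive retrieval scheme with $k$ servers, $m$ records and $M$ possible queries consists of maps $C_1,\dots,C_k:[M]\to\R^m$ and, for each $a\in[m]$, a finitely supported distribution of $(b_1,\dots,b_k,U)\in[M]^k\times[-1,1]$. The marginal law of each $b_j$ must not depend on $a$, and under the $a$-th distribution
\[
C_1(b_1)+\dots+C_k(b_k)=Ue_a\quad\text{almost surely}.
\]
Its \emph{strength} is $\frac1m\sum_a\E_a|U|$, where $\E_a$ refers to the $a$-th distribution.
\end{definition}

Each server holds a database $y\in\R^m$ and answers query $b_j$ with $\langle C_j(b_j),y\rangle$. The answers add up to $Uy_a$, and no single server learns anything about $a$.

\begin{proposition}\label{prop:equiv}
Fix $k$, $m$ and $M$. An instance with independent helpers and a constructible refinement of gain $\gamma$ yields a scheme of strength at least $\gamma/2$. Conversely, a scheme of strength $\gamma$ yields a finite instance with independent helpers, margin $1/4$, and a constructible refinement of gain at least $\gamma/4$.
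\end{proposition}

\begin{proof}
Given the refinement, choose a signed sum $u$ of its signal vectors with $\E[u(q-\bar q)]=\gamma$. Set $U=(u-\E[u\mid f_0])/2$. Then $|U|\le1$ and $\E|U|\ge\E[U(q-\bar q)]=\gamma/2$. Each $\one_aU$ lies in $L$, so we can write
\[
\one_aU=\alpha_0^a(f_0)+\sum_{j=1}^k\alpha_j^a(f_j),\qquad\text{with }\E[\alpha_j^a(f_j)]=0\text{ for }j\ge1.
\]
Conditioning on $f_0$ and using independence shows that $\alpha_0^a=0$. Put $C_j(b)=(\alpha_j^a(b))_{a\in[m]}$. As the $a$-th distribution, take the law of $(f_1,\dots,f_k,U)$ given $f_0=a$.

Conversely, given a scheme, let the feature be $(a,b_1,\dots,b_k,U)$ with $a$ uniform. Set $f_0=a$, $f_j=b_j$ and $q=1/2+\operatorname{sign}(U)/4$. The vector $\E_a\sum_jC_j(b_j)=(\E_aU)e_a$ does not depend on $a$, which forces $\E_aU=0$ because $m\ge2$. The $a$-th coordinate of $\sum_jC_j(f_j)$ is $\one_aU$, so $\one_aU\in L$. The vectors $\one_a(1\pm U)/2$ therefore define a constructible refinement. Its gain is at least $\E[U(q-\bar q)]=\E|U|/4$.
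\end{proof}

\begin{theorem}\label{thm:upper}
For every $m\ge3$, there are finite instances with independent helpers, margin $1/4$ and a constructible refinement of gain at least $1/8$ in each of the following cases:
\begin{enumerate}
\item[(i)] $k=2$ and $M=2^m$;
\item[(ii)] $k=3$ and $M=2^{O(\sqrt m)}$;
\item[(iii)] $k\ge4$ and $M=\exp\exp O(\sqrt{\log m\log\log m})$.
\end{enumerate}
In case (i), the refinement is deterministic and predicts $q$ exactly.
\end{theorem}

\begin{proof}
We follow the matching vector construction of \citet{Efr}. Suppose that $y_a,z_a\in\Z_n^d$, for $a\in[m]$, and $I\subseteq\Z_n\setminus\{0\}$ satisfy
\[
\langle y_a,z_a\rangle=0,\qquad\langle y_{a'},z_a\rangle\in I\quad\text{for }a'\ne a.
\]
Let $\omega=e^{2\pi i/n}$ and $k=|I|+1$. Let $P(\xi)=\sum_{j=1}^kc_j\xi^{j-1}$ be the polynomial with $P(1)=1$ and $P(\omega^s)=0$ for all $s\in I$.

For record $a$, draw $w$ uniformly from $\Z_n^d$ and set
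\[
b_j=w+(j-1)z_a,\qquad U=\operatorname{Re}\omega^{\langle y_a,w\rangle},\qquad
C_j(b)_{a'}=\operatorname{Re}\bigl(c_j\omega^{\langle y_{a'},b\rangle}\bigr).
\]
Each $b_j$ is uniform on a set of size $M=n^d$. Moreover,
\[
\sum_jC_j(b_j)_{a'}=\operatorname{Re}\Bigl(\omega^{\langle y_{a'},w\rangle}P\bigl(\omega^{\langle y_{a'},z_a\rangle}\bigr)\Bigr),
\]
which equals $U$ if $a'=a$ and $0$ otherwise. A character has mean $0$ or $1$, so
\[
\E_a|U|\ge\E_aU^2=\tfrac12+\tfrac12\operatorname{Re}\E\,\omega^{2\langle y_a,w\rangle}\ge\tfrac12.
\]
Proposition~\ref{prop:equiv} now gives gain at least $1/8$. It remains to choose the vectors.

For (i), take $n=2$, $d=m$, $z_a=e_a$, $y_a=(1,\dots,1)-e_a$ and $I=\{1\}$. Here $U=\pm1$, so the refinement is deterministic and its signal determines $q$.

For (ii), take $n=3$ and $I=\{1,2\}$. Assign to the records distinct two-element subsets of $[d-1]$, where $d=O(\sqrt m)$. Let $y_a=z_a$ be the indicator of the $a$-th subset, followed by a $1$. Each inner product is the size of an intersection plus one, so it vanishes modulo $3$ exactly when the two subsets coincide.

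For (iii), take $n=6$ and $I=\{1,3,4\}$. The set systems of \citet{Gro}, in the form used by \citet{Efr}, provide $\exp(\Omega(\log^2d/\log\log d))$ such pairs of vectors in $\Z_6^d$. So $d=\exp O(\sqrt{\log m\log\log m})$ suffices. If $k>4$, add constant helpers.
\end{proof}

\appendix

\section{Missing Proofs in Section~\ref{sec:main}}\label{apx:bins}

\begin{proof}[Proof of Corollary~\ref{cor:bins}]
All the scores are atomless. Applying their distribution functions loses no information almost surely, so we may assume that each is uniform on $[0,1]$.

Fix $\rho\in(0,1]$ and $j\ge1$, and divide $[0,1]$ into $N$ equal intervals $I_1,\dots,I_N$. Except with probability at most $N/m$, the bin containing $h_j$ lies inside one of these intervals. So the probability that helper $j$ violates lightness is at most
\[
\frac Nm+\frac1\rho\,\E\max_{i\le N}\Prob[h_j\in I_i\mid f_0].
\]
Averages of an integrable function over $m$ equal intervals converge to that function in $L^1$. As $m\to\infty$, the bound therefore tends to $\rho^{-1}\E\max_i\Prob[h_j\in I_i\mid h_0]$. This tends to $0$ as $N\to\infty$, by conditional atomlessness and dominated convergence.

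Summing over $j$ gives $\beta(\rho)\to0$. Since $\kappa M=1$, inequality \eqref{eq:main} yields
\[
\limsup_{m\to\infty}W\le80k\sqrt{\delta\log(2e/\delta)}.
\]
Finally, let $\rho\to0$.
\end{proof}

\section{Approximately Calibrated and Randomized Helpers}

\xhdr{Approximately calibrated helpers}
Weakening the helpers' calibration guarantee enlarges $Q$, so our impossibility results continue to hold. The constructions of Theorem~\ref{thm:upper}, in contrast, need precise inputs. The next bound shows that this is unavoidable for helpers of any size.

\begin{proposition}
Take an instance with margin $\tau$. Enlarge $Q$ to all $q':\mathcal X\to[0,1]$ that calibrate the client exactly and satisfy $\sum_b|\E[\one_{\{f_j=b\}}(q'-q)]|\le\eta$ for each helper $j$. Let $\xi=\max_j\sqrt{\theta_j}+\sqrt{2\kappa\log k}$. Then every refinement has $\err(g)\ge\min\{\tau,\eta/\xi\}\gain(g)$.
\end{proposition}

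\begin{proof}
Let $z^\sigma=\sum_a\sigma_a\one_a(q-\bar q)$. This function is orthogonal to $L_0$ and bounded by $1$. Let $\Delta_j(\sigma)=\sum_b|\E[\one_{\{f_j=b\}}z^\sigma]|$. The calculation in \eqref{eq:one} gives $\E_\sigma\Delta_j\le\sqrt{\theta_j}$. Flipping $\sigma_a$ changes $\Delta_j$ by at most $2\lambda_a$, so $\Delta_j-\E_\sigma\Delta_j$ is subgaussian with variance proxy $\kappa$. Hence $\E_\sigma\max_j\Delta_j\le\xi$.

Fix $\sigma$ with $\max_j\Delta_j\le\xi$, and let $q^\circ$ witness the margin. Both functions $q^\circ\pm\min\{\tau,\eta/\xi\}z^\sigma$ lie in the enlarged set. Since $\sum_s|\E[v_sz^\sigma]|=\gain(g)$, the triangle inequality finishes the proof as in Lemma~\ref{lem:amb}.
\end{proof}

Thus, with equally likely client signals and a fixed number of independent helpers, an error below $\tau$ times the gain requires $\eta=O(m^{-1/2})$.

\xhdr{Randomized helpers}
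If the service sees only the realized signals of a randomized helper, its coins can be included in the feature, and our results apply. A helper that mixes $d$ deterministic predictors with fixed weights has its signal vectors in their span, so it counts as $d$ helpers.

Some restriction is necessary when the full kernel is published. Let $U$ be a sign that is balanced in every client cell. Consider one helper that emits the signal $(a,\pm)$ with probability $(1\pm\one_aU)/(2m)$. Its signal is independent of the client's, yet its signal vectors span every $\one_aU$. The impossibility results therefore do not extend to arbitrary randomized inputs with known kernels.

\end{document}
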